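\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\head}[1]{\par\bigskip\noindent{\em #1}\par\medskip\noindent}
\begin{document}

\title{\Large\bf The Exact Range of the Quaternion Determinant Formula for Dynamical Correlations\\ of Finite Circular $\beta$-Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\bf Abstract\end{center}
\noindent
Nagao and Forrester expressed the dynamical correlations of circular Brownian motion as quaternion determinants, for $\beta=2$ and three families of initial conditions. We consider $N\ge2$ particles, all $\beta>0$ and all initial conditions. For $\beta\ne2$, the joint density at any two positive times is shown not to be an algebraic function of finitely many functions of at most three levels. This excludes quaternion determinants, and Pfaffians of any block size, for the dynamics toward the orthogonal and symplectic symmetries. Quaternion determinant forms exist at all positive times if and only if $\beta=2$ and the initial distribution is, in a weak sense, a Vandermonde determinant times a bordered Pfaffian. In equilibrium with $\beta\ge1$, $\beta\ne2$, such forms are also absent in the bulk limit $N\to\infty$, at three sufficiently close equally spaced times, and at two if $\beta$ is not an even integer.

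\bigskip\noindent{\it PACS}: 02.10.Yn; 02.50.Ey; 05.40.-a

\medskip\noindent{\it KEYWORDS}: Dyson Brownian motion; Pfaffian process; Jack polynomial; algebraic independence

\section{Introduction}

In Dyson's Brownian motion model \cite{DYB}, the eigenangles $X=(x_1,\dots,x_N)$ of a random unitary matrix move as particles, or levels, on a circle. Their distribution evolves by
\begin{equation}
\frac{\partial p}{\partial\tau}=\sum_{j=1}^N\frac{\partial}{\partial x_j}\Big(\frac{\partial W}{\partial x_j}+\frac1\beta\frac{\partial}{\partial x_j}\Big)p,\qquad W=-\log|\Delta(X)|,
\end{equation}
where
\begin{equation}
\Delta(X)=\det[e_j(x_l)]_{j,l=1}^N,\qquad e_j(x)={\rm e}^{in_jx},\qquad n_j=\frac{N+1}2-j .
\end{equation}
The equilibrium density is proportional to $|\Delta|^\beta$. The values $\beta=1,2,4$ belong to the orthogonal, unitary and symplectic symmetries. We allow any $\beta>0$ and put $\kappa=\beta/2$.

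Densities are taken on unordered configurations. The Green function has the Jack polynomial expansion \cite[Sect.~2]{FNP}
\begin{gather}
G(X,Y;s)={\rm const}(s)\,|\Delta(Y)|^\beta\,h_s({\rm e}^{-iX},{\rm e}^{iY}),\label{G}\\
h_s(u,w)=\sum_\lambda{\rm e}^{-s\|l\|^2/\beta}\prod_{i<j}c(l_i-l_j)\;P_\lambda(u)P_\lambda(w).\label{H}
\end{gather}
The sum is over all integers $\lambda_1\ge\dots\ge\lambda_N$, and $l_j=\lambda_j+\kappa n_j$. The function
\begin{equation}
c(n)=\frac{\Gamma(n)\Gamma(n+1)}{\Gamma(n+\kappa)\Gamma(n+1-\kappa)}
\end{equation}
comes from the norm of the Jack (Laurent) polynomial $P_\lambda=P_\lambda^{(2/\beta)}$. For $\beta<1$, when particles can collide, we take (\ref{G}) as the definition of the dynamics.

The norm and the following facts are found in \cite[Ch.~VI, Sect.~10]{MAC}. The coefficients of $P_\lambda(u)$ are nonnegative, and that of $u^\lambda$ is $1$. Every other monomial is $u^\lambda$ times a product of ratios $u_{j+1}/u_j$. The value $P_\lambda(1,\dots,1)$ is bounded by a polynomial in $\|\lambda\|$. In particular, $h_s$ is holomorphic on $(\C\setminus\{0\})^{2N}$.

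The initial distribution $\mu$ may be any probability measure on configurations, or even a complex measure of total mass one. The joint density at times $0<\tau_1<\dots<\tau_M$ is
\begin{equation}
p(X_1;\dots;X_M)=\int\mu({\rm d}X_0)\prod_{k=1}^MG(X_{k-1},X_k;\tau_k-\tau_{k-1}),\qquad\tau_0=0.
\end{equation}
Let $a_1,\dots,a_n$ be space-time points, $m_k$ of them at time $\tau_k$. The dynamical correlation function $\rho(a_1,\dots,a_n)$ is the integral of $p$ over the remaining variables, divided by $\prod_k(N-m_k)!$. It is zero if some $m_k>N$.

We turn to the earlier work. Dyson \cite{DYQ} wrote the static correlations for $\beta=1,2,4$ as quaternion determinants. For the dynamics with $\beta=2$, equal time formulas were obtained by Pandey and Mehta \cite{PM} and by Pandey and Shukla \cite{PS}. Nagao and Forrester treated several times, first for hermitian matrices \cite{NFQ} and then for three families of initial conditions on the circle \cite{NF}. Borodin and Rains \cite{BR} placed these results in a general Pfaffian version of the Eynard--Mehta theorem \cite{EM}. Bordered Pfaffian densities were studied by Kieburg \cite{KI}, further initial conditions by Katori \cite{KA1,KA2}, and infinite systems recently by Assiotis and Li \cite{AL}. The dynamical results in this list all concern $\beta=2$ and give sufficient conditions. Katori and Tanemura \cite{KT} pointed to the need for a classification of determinantal and Pfaffian processes.

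For $\beta\neq2$, some correlations of low order are known exactly \cite{HA,FNP}. On the negative side, a natural candidate for the $\beta=1$ dynamics at the spectral edge was rejected numerically in \cite{BFP}. Algebraic constraints on Pfaffian processes on finite sets appear in \cite{BR}, and in a recent six-site test for $p$-adic eigenvalues \cite{PADIC}. We know of no earlier work which decides whether Dyson's formulas for $\beta=1,4$ have a dynamical extension with some kernel.

The purpose of this paper is to replace the theorem of \cite{NF} by a necessary and sufficient condition on $(\beta,\mu)$, for every $N\ge2$. The principal result is that, for $\beta\ne2$, already the density at two times admits no algebraic reduction to functions of two or three levels. We also show that, for $\beta\ge1$, $\beta\ne2$ and short time separations, quaternion determinants do not reappear in the bulk limit of the equilibrium dynamics.

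\section{Dynamical Correlation Functions}

\subsection{Quaternion Determinant}

Self-dual $n\times n$ matrices of complex quaternions correspond bijectively to antisymmetric $2n\times2n$ complex matrices, and the quaternion determinant corresponds to the Pfaffian \cite{DYQ,FOR}. We therefore say that the correlations have a {\em quaternion determinant form} at the times $\tau_1,\dots,\tau_M$ if there is a $2\times2$ complex matrix function $K(a,b)=-K(b,a)^{\rm T}$ such that
\begin{equation}
\rho(a_1,\dots,a_n)=\Pf[K(a_i,a_j)]_{i,j=1}^n\label{PF}
\end{equation}
for all $n$ and almost all points at those times. No regularity is required of $K$, and $K$ may depend on the chosen set of times.

We also need a much wider notion. Call a function $p$ of several levels {\em reducible} if there are a polynomial $R$ and complex functions $F_1,\dots,F_r$, each depending on at most three of the levels, such that almost everywhere
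\begin{equation}
R(F_1,\dots,F_r,p)=0,\qquad R(F_1,\dots,F_r,\,\cdot\,)\not\equiv0 .\label{RED}
\end{equation}
Again no regularity is required. Determinants, permanents and Pfaffians of two level kernels with blocks of any size are reducible. So are their finite sums, products and quotients.

\subsection{Initial Conditions of Pfaffian Type}

Let $\V$ be the space of smooth functions with $\phi(x+2\pi)=(-1)^{N-1}\phi(x)$. We encode $\mu$ in the alternating form
\begin{equation}
\omega(\phi_1,\dots,\phi_N)=\int\frac{\det[\phi_j(x_l)]}{\Delta(X)}\,\mu({\rm d}X),\qquad\phi_j\in\V .
\end{equation}
The ratio is extended by continuity to coinciding points. The form $\omega$ is continuous in the smooth topology, and $\omega(e_1,\dots,e_N)=1$.

We say that $\mu$, or $\omega$, is of {\em Pfaffian type} if
\begin{equation}
\omega(\phi_1,\dots,\phi_N)=\Pf\begin{bmatrix}H&[f_i(\phi_j)]\\-[f_j(\phi_i)]&[F(\phi_i,\phi_j)]\end{bmatrix}\label{TYPE}
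\end{equation}
for some antisymmetric bilinear form $F$, linear forms $f_1,\dots,f_k$ and antisymmetric $k\times k$ matrix $H$, where $k\ge0$ and $N+k$ is even. By de Bruijn's formula \cite{FOR}, this is the weak form of the statement that the density of $\mu$ is $\Delta$ times a bordered Pfaffian. The three families in \cite{NF} are of this type with $k\le1$.

\subsection{Existence of Quaternion Determinant Expressions}

With these definitions, the results are as follows.

\head{Theorem 1}
Let $N\ge2$ and $\beta>0$, $\beta\ne2$. For every $\mu$ and every pair of times $0<\tau_1<\tau_2$, the joint density $p(X_1;X_2)$ is not reducible. In particular, the correlations have no quaternion determinant form at these times.

\medskip
Two times cannot be replaced by one, because of Dyson's static formulas. Three levels cannot be replaced by four, as $N=2$ shows.

\head{Theorem 2}
Let $N\ge2$, $\beta>0$, and let $\mu$ be arbitrary. The following are equivalent.
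\begin{itemize}
\item[(i)] The correlations have a quaternion determinant form at every finite set of positive times.
\item[(ii)] They have such a form at the times $\tau,\tau+s$, for some $\tau>0$ and uncountably many $s>0$.
\item[(iii)] $\beta=2$ and $\mu$ is of Pfaffian type.
\end{itemize}

For the last statement, start from equilibrium, and multiply the angles by $N$ and the time by $N^2$. A {\em bulk limit} at given times is a joint limit in law of the configurations, as point processes on the line, along a subsequence $N\to\infty$. Such limits exist by the moment bounds in Section 5.

\head{Theorem 3}
Let $\beta\ge1$, $\beta\ne2$. There is $s_0>0$ such that, for $0<s<s_0$, no bulk limit has a quaternion determinant form at the times $0,s,2s$. If $\beta$ is not an even integer, the same holds at the times $0,s$.

\medskip
The three theorems are proven in Sections 3, 4 and 5, respectively.

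\section{The Case $\beta\ne2$}

Reducibility forces a polynomial relation among the values of $h_s$ on a grid. We continue this relation to complex angles and let them tend to infinity. It then becomes a relation among dilations of one divergent power series, and no such relation exists.

\subsection{Dilations of a Divergent Series}

The next lemma is in the spirit of Siegel's theorem on the algebraic independence of Bessel functions with different arguments \cite{SIE}. The coefficient estimate in its proof is of the kind used by Bender \cite{BEN}.

\head{Lemma 1}
Let $f(x)=\sum_{k\ge0}\alpha_kx^k$ be a formal series with $|\alpha_k|\le A^kk!$ for $k\ge1$. Suppose that $b_k=(|\alpha_k|/k!^{1/4})^{1/k}$ is unbounded. Then, for distinct positive $t_1,\dots,t_n$, the series $f_i(x)=f(t_ix)$ are algebraically independent over $\C$.

\head{Proof}
Let $Q(f_1,\dots,f_n)=0$ be a nontrivial relation of least degree. Discard the variables which do not occur, and rescale $x$ so that $t_1=1$ and $t_i<1$ for $i\ge2$. By minimality,
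\[
(\partial_1Q)(f_1,\dots,f_n)=\gamma x^v+O(x^{v+1})\quad\text{for some }v\ge0,\ \gamma\ne0 .
\]

Since $b_k\le Ak$, for each $\varepsilon>0$ some $k$ maximizes $b_k{\rm e}^{-\varepsilon k}$. Take this $k$ and put $b=b_k$. As $\varepsilon\to0$, both $k$ and $b$ tend to infinity. Maximality gives $b_j\le b$ for $j\le k$, and $b_j\le b{\rm e}^{\varepsilon v}$ for $k\le j\le k+v$. Hence
\begin{equation}
|\alpha_j|\le b^jj!^{1/4}\quad(1\le j\le k),\qquad|\alpha_j|\le{\rm e}^{o(k)}|\alpha_k|\quad(k\le j\le k+v),\label{MAJ}
\end{equation}
with equality in the first bound at $j=k$.

Let $p_i$ be the part of $f_i$ of degree less than $k$. Taylor's formula gives
\[
Q(p_1,\dots,p_n)=-\sum_i(\partial_iQ)(f_1,\dots,f_n)\,(f_i-p_i)+O(x^{2k}).
\]
Compare the coefficients of $x^{k+v}$. On the right, $i=1$ contributes $-\gamma\alpha_k$. Each $i\ge2$ contributes at most $t_i^k{\rm e}^{o(k)}|\alpha_k|=o(|\alpha_k|)$.

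On the left we have a sum, with bounded coefficients, of products $\alpha_{j_1}\cdots\alpha_{j_q}$. Here $q\le\deg Q$, all indices are less than $k$, and their sum is $k+v$. Fix an integer $J>4(v+\deg Q)$. Only boundedly many products have an index $\ge k-J$, and each is $O(|\alpha_k|/b)$ by (\ref{MAJ}). For the other $O(k^{\deg Q})$ products, log-convexity of the factorial gives $\prod j_i!\le(k-J)!\,(J+v)!$. Each of these products is therefore
\[
O\big(b^{k+v}(k-J)!^{1/4}\big)=O\big(k^{v-J/4}|\alpha_k|\big).
\]
So the left side is $o(|\alpha_k|)$, which contradicts $\gamma\ne0$.\hfill$\square$

\subsection{A Polynomial Relation for the Green Function}

Suppose that $p(X;Y)$ is reducible, and put $s=\tau_2-\tau_1$. We count parameters, much as is done for Pfaffian processes in \cite{BR}.

Let each of $x_1,x_2,y_1,y_2$ run through $m$ values, while the other variables stay fixed. On this grid of $m^4$ points, each $F_i$ is described by at most $m^3$ numbers. Given those numbers, (\ref{RED}) leaves finitely many choices for the array of values of $p$. The admissible arrays thus form a constructible subset of $\C^{m^4}$ of dimension at most $rm^3$.

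By a {\em pair factor} we mean a product of six arrays, one depending on each pair of grid indices. Entrywise multiplication by arbitrary pair factors raises the dimension by at most $6m^2$. Fix $m$ with $m^4>rm^3+6m^2$. Then there is a polynomial $Q\ne0$ such that
\begin{equation}
Q(\chi\,p)=0\quad\text{for every admissible array $p$ and every pair factor $\chi$.}\label{Q}
\end{equation}
It depends only on $R$ and on the list of variables entering each $F_i$.

We have $p(X;Y)=p(X)G(X,Y;s)$. The one time density $p(X)$ is $|\Delta(X)|^\beta$ times a real analytic function and has total mass one. It is therefore nonzero almost everywhere. On the grid, $p(X)|\Delta(Y)|^\beta$ is a pair factor. Consequently
\begin{equation}
Q(\chi\,h_s)=0\label{QH}
\end{equation}
for every $\chi$ and almost every real grid. For fixed $\chi$, the left side is holomorphic in all the coordinates of the grid, including the fixed ones. So (\ref{QH}) holds for all nonzero complex values of the $u_j$ and $w_j$.

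\subsection{Asymptotic Form}

Put $\sigma=s/\beta$ and let $L$ be a large integer. For grid indices $i_1,\dots,i_4\in\{0,\dots,m-1\}$ we choose
\begin{gather*}
u_j={\rm e}^{2\sigma a_j},\qquad w_j={\rm e}^{2\sigma(b_j+\kappa n_j)},\\
a_1=L(1+i_1),\quad b_1=L(1+mi_2),\quad a_2=-Lm^2i_3,\quad b_2=-Lm^3i_4,\\
a_j=b_j=-j\lfloor{\rm e}^{\sqrt L}\rfloor\quad(j\ge3).
\end{gather*}
Then $a_1+b_1-a_2-b_2=Lt$, where the $m^4$ numbers $t=2+i_1+mi_2+m^2i_3+m^3i_4$ are distinct.

Write $\lambda=a+b+d$ in (\ref{H}), with $d\in\mathbb Z^N$. Completing the square gives
\[
{\rm e}^{-\sigma\|l\|^2}u^\lambda w^\lambda={\rm const}\cdot{\rm e}^{\sigma\|a+b\|^2}{\rm e}^{-\sigma\|d\|^2},
\]
and ${\rm e}^{\sigma\|a+b\|^2}$ is a pair factor. All the ratios $u_{j+1}/u_j$ and $w_{j+1}/w_j$ are at most ${\rm e}^{-2\sigma L}$. The properties of $P_\lambda$ listed in Section 1 thus imply
\[
0\le u^{-\lambda}P_\lambda(u)-1\le{\rm e}^{-2\sigma L}P_\lambda(1,\dots,1)\le{\rm e}^{-\sigma L}(1+\|d\|)^C
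\]
for large $L$, and likewise for $w$.

Since $c$ is bounded on $[\kappa,\infty)$, the terms with $\|d\|>\sqrt L$ contribute $O(L^{-\infty})$, that is, less than any negative power of $L$. Every $d$ with $\|d\|\le\sqrt L$ occurs in the sum. For such $d$, $c(l_i-l_j)=1+O({\rm e}^{-\sqrt L})$ unless $(i,j)=(1,2)$. Up to a pair factor, the array $h_s$ therefore equals
\begin{equation}
\vartheta(0)^{-N}\sum_{\|d\|\le\sqrt L}{\rm e}^{-\sigma\|d\|^2}c(Lt+\kappa+d_1-d_2)+O(L^{-\infty}),\label{ARR}
\end{equation}
where $\vartheta(z)=\sum_{j\in\mathbb Z}{\rm e}^{-\sigma j^2+jz}$.

By Gauss's summation formula, $c(n)={}_2F_1(\kappa,1-\kappa;n+1;1)$. In the terms $j\ge1$ of this series we insert
\[
\frac1{(n+1)_j}=\frac1{(j-1)!}\int_0^\infty{\rm e}^{-(n+1)z}(1-{\rm e}^{-z})^{j-1}{\rm d}z
\]
and obtain
\begin{gather}
c(n)=1+\int_0^\infty{\rm e}^{-nz}\varphi(z)\,{\rm d}z,\\
\varphi(z)=\kappa(1-\kappa)\,{\rm e}^{-z}\,{}_2F_1(1+\kappa,2-\kappa;2;1-{\rm e}^{-z}).
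\end{gather}
The function $\varphi$ is holomorphic near $0$ and bounded on the positive axis. It continues holomorphically to the half plane ${\rm Re}\,z>0$, because there $1-{\rm e}^{-z}$ avoids the singular points $0,1$ of the hypergeometric equation.

Watson's lemma gives the expansion of $c(n)$ in powers of $1/n$. Shifting $n$ amounts to multiplying $\varphi$ by an exponential. For shifts of size at most $n/2$, the constants in the remainders grow only polynomially with the shift. We may therefore sum over $d$. It follows that (\ref{ARR}) has the asymptotic expansion $f(1/(Lt))$, where
\begin{equation}
f(x)=1+\sum_{k\ge1}\psi^{(k-1)}(0)\,x^k,\qquad\psi(z)=\varphi(z)\,{\rm e}^{-\kappa z}\,\frac{\vartheta(z)^2}{\vartheta(0)^2}.
\end{equation}
Since (\ref{QH}) holds for all $L$, the polynomial $Q$ annihilates the $m^4$ formal series $f(x/t)$.

It remains to check the hypotheses of Lemma 1. The bound $|\alpha_k|\le A^kk!$ holds because $\psi$ is holomorphic near $0$. Suppose that $|\alpha_k|\le B^kk!^{1/4}$ for some $B$. Then $\psi$ extends to an entire function of order at most $4/3$. This function vanishes at the zeros
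\[
(2j+1)\sigma+(2k+1)\pi i,\qquad j\ge0,\quad k\in\mathbb Z,
\]
of $\vartheta$ in the right half plane. Their number in a disc grows like the square of the radius, so Jensen's formula forces $\psi\equiv0$. But $\psi(0)=\kappa(1-\kappa)$ is nonzero for $\beta\ne2$.

Thus Lemma 1 applies and gives $Q=0$. This contradiction proves Theorem 1.

\section{The Case $\beta=2$}

Clearly (i) implies (ii), and by Theorem 1, (ii) implies $\beta=2$. To finish the proof of Theorem 2 we take $\beta=2$ and show that (iii) implies (i) and that (ii) implies (iii).

\subsection{Sufficiency}

This direction is essentially known \cite{NF,BR,KI}. We derive it in the form needed for the converse.

Let $\V_0$ be the span of $e_1,\dots,e_N$. Let $\Pi_X:\V\to\V_0$ be interpolation at the points of $X$, counted with multiplicity. Put
\[
g_\tau(x)=\frac1{2\pi}\sum_{n\in\mathbb Z+(N-1)/2}{\rm e}^{-n^2\tau/2+inx}.
\]
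To $a=(x,\tau)$ we attach the function $\gamma_a=g_\tau(\,\cdot-x)\in\V$ and the linear form $\ell_a\in\V_0^*$ given by $\ell_a(e_j)={\rm e}^{n_j^2\tau/2}e_j(x)$. For $b=(y,\tau')$, let $g(a,b)=g_{\tau'-\tau}(y-x)$ if $\tau<\tau'$, and $g(a,b)=0$ otherwise.

The process started from a fixed $X$ is determinantal with kernel $\ell_a(\Pi_X\gamma_b)-g(a,b)$. For distinct points this is \cite[Theorem 1.4]{KA2}, an instance of \cite{EM}, and it extends to all $X$ by continuity. Hence
\begin{equation}
\rho(a_1,\dots,a_n)=\int\det\big[\ell_{a_i}(\Pi_X\gamma_{a_j})-g(a_i,a_j)\big]\,\mu({\rm d}X).\label{MIX}
\end{equation}
By the Cauchy--Binet formula, the average of $\det[\ell_i(\Pi_X\phi_j)]_{i,j=1}^r$ is
\begin{equation}
C_r(\ell_1,\phi_1,\dots,\ell_r,\phi_r)=\sum_{j_1,\dots,j_r\ {\rm distinct}}\ \prod_{i=1}^r\ell_i(e_{j_i})\;\omega(e_1,\dots,e_N)\big|_{e_{j_i}\to\phi_i}.\label{CR}
\end{equation}
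For an antisymmetric form $\Lambda$ we write $\Pf\Lambda(v_1,\dots,v_{2r})=\Pf[\Lambda(v_i,v_j)]$.

\head{Lemma 2}
Let $\omega$ be any alternating $N$-form on a space $\mathcal U\supset\V_0$, with $\omega(e_1,\dots,e_N)=1$, and define $C_r$ by (\ref{CR}). Then $\omega$ is of Pfaffian type if and only if there is an antisymmetric form $\Lambda$ on $\V_0^*\oplus\mathcal U$ such that
\begin{equation}
C_r=\Pf\Lambda(\ell_1,\phi_1,\dots,\ell_r,\phi_r)\quad\text{for all }r.\label{WICK}
\end{equation}
This condition is equivalent to a family of polynomial equations, each involving finitely many values of $\omega$.

\head{Proof}
Write (\ref{TYPE}) as $\Pf\Omega(v_1,\dots,v_k,\phi_1,\dots,\phi_N)$, where the $v_i$ label the border. Form the Pfaffian on the list
\[
v_1,\dots,v_k,\ e_1,\dots,e_N,\ \ell_1,\phi_1,\dots,\ell_r,\phi_r.
\]
Here the entry $(e_j,\ell_i)$ is $\ell_i(e_j)$, the entries pairing $\ell_i$ with a $v$, an $\ell$ or a $\phi$ are zero, and the rest are given by $\Omega$. Each $\ell_i$ must be paired with some $e_{j_i}$. Exchanging $e_{j_i}$ with $\phi_i$ shows that this Pfaffian equals (\ref{CR}). The block of the $v$'s and $e$'s has Pfaffian $1$, and its Schur complement gives (\ref{WICK}).

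Conversely, take $r=N$ in (\ref{WICK}) and let the $\ell_i$ be dual to the $e_i$. This yields (\ref{TYPE}) with the $\ell_i$ as border, up to a sign which one border vector absorbs.

Finally, (\ref{WICK}) for $r=1,2$ says that $\Lambda(\ell,\phi)=C_1(\ell,\phi)$ and that
\[
T=C_1(\ell,\phi)C_1(\ell',\phi')-C_1(\ell,\phi')C_1(\ell',\phi)-C_2(\ell,\phi,\ell',\phi')
\]
equals $\Lambda(\ell,\ell')\Lambda(\phi,\phi')$. Such a $\Lambda$ exists exactly when the $2\times2$ minors of $T$ vanish, the rows being $(\ell,\ell')$ and the columns $(\phi,\phi')$. Each term in (\ref{WICK}) has as many $\ell\ell$ as $\phi\phi$ pairings. So the remaining conditions state that $C_r$ is a fixed polynomial in the values of $C_1$ and $T$.\hfill$\square$

\medskip
If $\mu$ is of Pfaffian type, we set
\begin{equation}
K(a,b)=\begin{bmatrix}\Lambda(\ell_a,\ell_b)&\Lambda(\ell_a,\gamma_b)-g(a,b)\\\Lambda(\gamma_a,\ell_b)+g(b,a)&\Lambda(\gamma_a,\gamma_b)\end{bmatrix}.
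\end{equation}
The determinant in (\ref{MIX}) is a Pfaffian of the same shape, with $\Lambda(\ell,\phi)$ replaced by $\ell(\Pi_X\phi)$ and with zero diagonal entries in each block. Expand both Pfaffians in the $g(a_i,a_j)$. The coefficients are, with the same signs, Pfaffians on equally many $\ell$'s and $\gamma$'s. They agree after averaging, by (\ref{WICK}). This proves (i).

\subsection{Necessity}

Assume (ii). The idea is to differentiate (\ref{PF}) with respect to individual values of $g$. As $K$ is arbitrary, this has to be done with derivations of fields.

Let $\mathcal B_n$ be the set of $N$-forms on $\C^n$ which have the form (\ref{TYPE}) with $k=N$. It is the image of a polynomial map, so its closure $\overline{\mathcal B}_n$ is an algebraic variety. We shall prove the following claim: for all $n\ge N$ and all points $x_1,\dots,x_n$ at time $\tau$, the pullback of $\omega$ to $\C^n$ by $\gamma_{x_1},\dots,\gamma_{x_n}$ lies in $\overline{\mathcal B}_n$.

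The claim implies (iii). Indeed, the $\gamma_x$ span a dense subspace of $\V$, and the varieties $\overline{\mathcal B}_n$ are stable under linear pullbacks. So the restriction of $\omega$ to any finite dimensional $\mathcal U\supset\V_0$ is a limit of forms of Pfaffian type, which we may normalize. Thus $\omega$ satisfies the equations of Lemma 2.

\medskip\noindent(1) {\em Choice of the points}

\medskip\noindent
Let $\mathsf X$ and $\mathsf Y$ be sets of $m$ points at the times $\tau$ and $\tau+s$. We call $e=(x,y)\in\mathsf X\times\mathsf Y$ an edge, and put $g_e=g(x,y)$. By (\ref{MIX}), $\rho(A)$ is a polynomial in the $g_e$ for each $A\subset\mathsf X\cup\mathsf Y$. Its coefficients are analytic in the positions and in $s>-\tau$. They generate a countable ring $\mathcal R$ of functions.

Consider a nonzero polynomial over $\mathcal R$, evaluated at the $g_e$. Choose positions in $(0,1)$ such that the numbers $(x-y)^2$ are linearly independent over $\mathbb Q$ and none of the nonzero coefficients vanishes identically in $s$. As $s\to0$ we have $g_e\sim(2\pi s)^{-1/2}{\rm e}^{-(x-y)^2/2s}$, so one monomial dominates. Hence the result has only countably many zeros $s>0$.

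By (ii), we can fix an $s$ for which (\ref{PF}) holds and which avoids these zeros, for all $m$ and all polynomials. By analyticity, for almost all positions the $g_e$ are then algebraically independent over the field $k_0$ generated by the values of the functions in $\mathcal R$.

Put $w(x_1,y_1,\dots,x_r,y_r)=C_r(\ell_{y_1},\gamma_{x_1},\dots,\ell_{y_r},\gamma_{x_r})$. This is antisymmetric in the $x_i$ and in the $y_i$. For $r=N$,
\begin{equation}
w={\rm const}\cdot\Delta(y_1,\dots,y_N)\,\omega(\gamma_{x_1},\dots,\gamma_{x_N}),\label{WN}
\end{equation}
which is nonzero almost everywhere.

Suppose that the claim fails for some $n$. By analyticity it then fails for almost all $x_1,\dots,x_n$. For $m$ as large as we need, fix positions with the following properties:
\begin{itemize}
\item (\ref{PF}) holds on all subsets of $\mathsf X\cup\mathsf Y$;
\item the $g_e$ are algebraically independent over $k_0$;
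\item (\ref{WN}) is nonzero for all choices of distinct points;
\item the claim fails for every $n$ distinct points of $\mathsf X$.
\end{itemize}

\noindent(2) {\em Derivations acting on one edge}

\medskip\noindent
By the data of a pair $\{a,b\}$, possibly with $a=b$, we mean the entries of $K(a,b)$, together with $g_e$ if the pair is an edge $e$. For a set of points $Z$, let $k(Z,e)$ be the field generated over $k_0$ by the data of all pairs in $Z\cup e$ other than $e$. Let $d(Z,e)\le5$ be the transcendence degree of the data of $e$ over this field. It does not increase when $Z$ grows.

Fix an integer $\nu\ge N$. Order $\mathsf X$ and $\mathsf Y$ at random, and let $Z_j$ consist of the first $j$ points of each. Let $\bar d_j$ be the mean of $d(Z_j,e)$ for a random edge $e$ disjoint from $Z_j$. These numbers are nonincreasing and lie in $[0,5]$. So $\bar d_j-\bar d_{j+\nu-1}<1/(2\nu^2)$ for some $j\le10\nu^3$. With probability above $1/2$, all $\nu^2$ edges in $Z_{j+\nu}\setminus Z_j$ therefore satisfy
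\begin{equation}
d(Z_j,e)=d(Z_{j+\nu},e).\label{STAB}
\end{equation}

Given $Z_j$, all the fields $k(Z_j,e)$ lie in one field of transcendence degree $O(m)$ over $k_0$. Only $O(m)$ of the $m^2$ numbers $g_e$ can be algebraic over it. For large $m$ there is thus an ordering for which each of the $\nu^2$ edges satisfies (\ref{STAB}) and has $g_e$ transcendental over $k(Z_j,e)$. From now on $\mathsf X,\mathsf Y$ denote the two halves of $Z_{j+\nu}\setminus Z_j$.

Let $k_e$ be $k(Z_j,e)$ with the data of $e$ adjoined. Choose a transcendence basis of this extension containing $g_e$. By (\ref{STAB}) it remains algebraically independent over $k(Z_{j+\nu},e)$. So there is a derivation $\partial_e$ of the field generated by $k_0$ and all the data in $Z_{j+\nu}$, which sends $g_e$ to $1$ and kills both $k(Z_{j+\nu},e)$ and the rest of the basis. Derivations extend uniquely to algebraic extensions, so $\partial_e$ maps $k_e$ into itself. For $e'\ne e$ it kills $k_{e'}\subset k(Z_{j+\nu},e)$.

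Introduce anticommuting variables $\xi_a^1,\xi_a^2$ with span $U_a$, and put
\[
\xi_a=\xi_a^1\xi_a^2,\qquad\hat K=\frac12\sum_{a,b}\sum_{i,j=1}^2K_{ij}(a,b)\,\xi_a^i\xi_b^j,\qquad q_{xy}=\partial_{(x,y)}\hat K\in U_xU_y .
\]
We identify $U_xU_y$ with the $2\times2$ matrices. If $\Theta$ is a product whose factors involve the set of points $A$, let $\langle\Theta\rangle$ be the coefficient of $\prod_{a\in A}\xi_a$ in $\Theta\,{\rm e}^{\hat K}$.

Take distinct edges, and apply their derivations to (\ref{PF}) on the set of their endpoints. Since $\partial_eq_{e'}=0$ for $e'\ne e$, the Pfaffian becomes $\langle\prod q_e\rangle$. In (\ref{MIX}), two edges with a common endpoint lie in the same row or column. We obtain
\begin{gather}
\Big\langle\prod q_e\Big\rangle=0\quad\text{if two of the edges meet},\label{E1}\\
\langle q_{x_1y_1}\cdots q_{x_ry_r}\rangle=w(x_1,y_1,\dots,x_r,y_r)\quad\text{for disjoint edges}.\label{E2}
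\end{gather}
In particular every $q_e$ is nonzero. For $\eta_i\in U_{a_i}$ with distinct $a_i$ we also have
\begin{equation}
\langle\eta_1\cdots\eta_{2r}\rangle=\Pf[\langle\eta_i\eta_j\rangle].\label{E3}
\end{equation}
To see this, reduce to $\eta_i=\xi^1_{a_i}$ by unimodular changes of basis. Both sides are then $\Pf[-K_{22}(a_i,a_j)]$.

\medskip\noindent(3) {\em Factorization}

\medskip\noindent
By the product Ramsey theorem \cite{GRS}, we may pass to subsets of $\mathsf X$ and $\mathsf Y$ on which a given property of two or three points holds always or never. These subsets are as large as we wish when $\nu$ is large. We also use an elementary fact: among $2\times2$ matrices which are pairwise orthogonal for the quadratic form $\det$, at most four are invertible.

Fix $y\ne y'$ and write $q_{xy}q_{xy'}=\xi_x\,p_x$ with $p_x\in U_yU_{y'}$. Then $p_x$ is invertible if $q_{xy}$ and $q_{xy'}$ are. By (\ref{E1}),
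\begin{equation}
q_{xy}\,q_{xy'}\,q_{x'y}\,q_{x'y'}=0\qquad(x\ne x'),\label{CYC}
\end{equation}
which says that the $p_x$ are pairwise orthogonal. So the $q_e$ cannot all be invertible, and we may assume that they all have rank one:
\[
q_{xy}=\eta_{xy}\zeta_{xy},\qquad\eta_{xy}\in U_x,\quad\zeta_{xy}\in U_y .
\]

Now (\ref{CYC}) says that two of these vectors are parallel at one of the four points. Passing to subsets again, we may assume that $\eta_{xy}\parallel\eta_{xy'}$ always, or that $\zeta_{xy}\parallel\zeta_{x'y}$ always. The properties used in this step are symmetric in $\mathsf X$ and $\mathsf Y$. So we assume the former and normalize $\eta_{xy}=\eta_x$. We next show that, on subsets of size $n$,
\begin{equation}
w(x_1,y_1,\dots,x_N,y_N)=\prod_{i=1}^Nc_{x_iy_i}\cdot\Pf E(x_1,y_1,\dots,x_N,y_N)\label{FAC}
\end{equation}
for some scalars $c_{xy}$ and some antisymmetric matrix $E$.

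If $\zeta_{xy}\parallel\zeta_{x'y}$ always, then $\zeta_{xy}=c_{xy}\zeta_y$, and (\ref{FAC}) follows from (\ref{E2}) and (\ref{E3}).

Otherwise we may assume that these vectors are never parallel. Then $q_{xy}q_{x'y}$ is a nonzero multiple of $\eta_x\eta_{x'}\xi_y$, so (\ref{E1}) gives $\langle\eta_x\eta_{x'}\rangle=0$. By (\ref{E3}),
\[
w(x_1,y_1,\dots,x_r,y_r)=\det[B_{y_i}(x_j,x_i)],\qquad B_y(x',x)=\langle\eta_{x'}\zeta_{xy}\rangle .
\]
For $r=2$, antisymmetry in $y_1,y_2$ says that the restrictions of the matrices $B_y$ to $\{x,x'\}$ are pairwise orthogonal. Keep $n$ points of $\mathsf X$. After discarding at most $4\binom n2$ points of $\mathsf Y$, all these restrictions are singular. Since $\zeta_{xy},\zeta_{x'y}$ is a basis of $U_y$, the linear forms $\langle\eta_x\,\cdot\,\rangle$ on $U_y$ are pairwise dependent. They are thus multiples of a single form. Hence $B_y(x',x)=E(x',y)\,c_{xy}$, and (\ref{FAC}) holds with $E$ zero within $\mathsf X$ and within $\mathsf Y$.

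In (\ref{FAC}), both $w$ and the Pfaffian are nonzero and change sign when $y_1$ and $y_2$ are exchanged. Therefore $c_{xy}c_{x'y'}=c_{xy'}c_{x'y}\neq0$. So $c_{xy}=c_xc_y$, and these factors can be absorbed in $E$. Fixing $y_1,\dots,y_N$ and using (\ref{WN}), we find $n$ points of $\mathsf X$ for which the pullback of $\omega$ lies in $\mathcal B_n$. This contradicts the choice made in (1). The claim, and with it Theorem 2, is proven.

\section{The Limit $N\to\infty$}

Let $\beta\ge1$. After rescaling, the particles lie on a circle of length $2\pi N$, which we identify with $[-\pi N,\pi N)$. They do not collide, and they solve \cite{CL}
\begin{equation}
{\rm d}x_j=\sqrt{2/\beta}\,{\rm d}B_j+\sum_{l\ne j}v(x_j-x_l)\,{\rm d}t,\qquad v(x)=\frac1{2N}\cot\frac x{2N}.
\end{equation}
We show that two close particles behave, for a short time, as if they were alone. The obstruction can then be read from the two particle Green function.

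\subsection{Reduction to Two Particles}

Consider two particles on the line, with $v(x)$ replaced by $1/x$. Up to constant factors, their sum is a Brownian motion and their difference is an independent Bessel process of index $\kappa-\frac12$. For $x_1>x_2$ and $y_1>y_2$, the Green function at time $1$ is thus
\begin{equation}
G^0(X,Y)={\rm const}\Big(\frac{y_1-y_2}{x_1-x_2}\Big)^{\kappa}{\rm e}^{-\kappa\|X-Y\|^2/2}\,\mathcal H\Big(\frac\kappa2(x_1-x_2)(y_1-y_2)\Big),\label{G0}
\end{equation}
where
\begin{equation}
\mathcal H(z)=\sqrt{2\pi z}\,{\rm e}^{-z}I_{\kappa-1/2}(z)\sim\sum_{k\ge0}\frac{(\kappa)_k(1-\kappa)_k}{k!\,(2z)^k}\qquad(z\to+\infty).\label{HANK}
\end{equation}
Put $\Phi_2=|x_1-x_2|^\beta G^0(X,Y)$ and $\Phi_3=\Phi_2\,G^0(Y,Z)$.

We need some static estimates. Let $\Xi(x)=\prod_j({\rm e}^{ix/N}-{\rm e}^{ix_j/N})$ for an equilibrium configuration of $N-k$ particles. The static $k$ level correlation function is
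\[
\rho_k=a_{k,N}\prod_{i<j}\Big|2N\sin\frac{y_i-y_j}{2N}\Big|^\beta\;\frac{{\rm E}\prod_{i=1}^k|\Xi(y_i)|^\beta}{{\rm E}|\Xi(0)|^{k\beta}}.
\]
The constants $a_{k,N}$ have finite positive limits. This follows by Stirling's formula from the Dyson and Morris integrals \cite[Ch.~4]{FOR}. For $n$ particles, these give the partition function $(2\pi)^n\Gamma(1+n\kappa)/\Gamma(1+\kappa)^n$ and the moments
\[
{\rm E}|\Xi(0)|^{2q}=\prod_{j=0}^{n-1}\frac{\Gamma(1+j\kappa)\Gamma(1+2q+j\kappa)}{\Gamma(1+q+j\kappa)^2}.
\]

By H\"older's inequality, the last ratio in $\rho_k$ is at most $1$. Bernstein's inequality in $L^{2\beta}$ and rotation invariance give ${\rm E}|\Xi'(x)|^{2\beta}\le{\rm E}|\Xi(0)|^{2\beta}$. Using H\"older's inequality again, we get
\[
{\rm E}\big(|\Xi(x)|^\beta-|\Xi(0)|^\beta\big)^2\le\beta^2x^2\,{\rm E}|\Xi(0)|^{2\beta}.
\]
Hence, uniformly in $N$,
\begin{equation}
\rho_k\le C_k\prod_{i<j}|y_i-y_j|^\beta,\qquad\rho_2=a_{2,N}|y_1-y_2|^\beta\big(1+O(|y_1-y_2|^2)\big).\label{STAT}
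\end{equation}
In particular, each moment of the number of particles in a unit interval is bounded uniformly in $N$. The same holds for $\Sigma=\sum_j(1+x_j^2)^{-1}$.

\head{Lemma 3}
Let $M=2$ or $3$, and $B>0$. Take the correlation measure of two levels at each of the times $0,\epsilon^2,\dots,(M-1)\epsilon^2$. Dilate the positions by $1/\epsilon$ and divide the measure by $a_{2,N}\epsilon^{2+\beta}$. On $(-B,B)^{2M}$, the result converges in total variation to the measure with density $\Phi_M$ as $\epsilon\to0$, uniformly in $N\ge3$.

\head{Proof}
Put $\delta=\epsilon^{1/2}$. Call a configuration isolated if $[-3\delta,3\delta]$ contains exactly two particles and both lie in $[-\delta,\delta]$. In that case let $b(x)=\sum v(x-x_j)$, summed over the other particles, and let $H$ be the larger of the values of $|b|$ at the two particles. Otherwise let $H=0$.

We first bound $H$. Since $v'(x)=-(2N\sin(x/2N))^{-2}$, the oscillation of $b$ on $[-2\delta,2\delta]$ is at most $C\Sigma/\delta$. If $H>y/\delta$ and $\Sigma\le y/2C$, then $b$ has a constant sign and $|b|\ge y/2\delta$ on this interval. Translating the two particles by $\delta$ in the direction of $b$ then multiplies the equilibrium density by at least ${\rm e}^{\beta y}$. For each sign, this map is injective and preserves Lebesgue measure. So
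\[
{\rm P}(H>y/\delta)\le2{\rm e}^{-\beta y}+{\rm P}(\Sigma>y/2C),
\]
and all moments of $\delta H$ are bounded. By stationarity, $J=\int_0^{2\epsilon^2}H^2\,{\rm d}t$ has every $L^q$ norm, $q<\infty$, of order $\epsilon$. Thus ${\rm P}(J\ge\epsilon^{1/2})=O(\epsilon^\infty)$.

Next we bound the displacements, by the forward-backward decomposition of Lyons and Zheng \cite{LZ}. By reversibility, the process reversed on $[0,T]$, $T=2\epsilon^2$, solves the same equation with other Brownian motions $\hat B_j$. Subtracting the two equations cancels the drift:
\[
x_j(t)-x_j(0)=(2\beta)^{-1/2}\big(B_j(t)-\hat B_j(T)+\hat B_j(T-t)\big).
\]
So the maximal displacement exceeds $y$ with probability at most $C{\rm e}^{-cy^2/\epsilon^2}$. With exchangeable labels it is independent of $x_j(0)$, by rotation invariance. Integrating over $x_j(0)$, we see that the probability that some particle moves by more than $\frac12\max(\delta,|x_j(0)|)$ is $O(\epsilon^\infty)$.

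Finally, by (\ref{STAT}), the probability that initially two particles lie in $[-B\epsilon,B\epsilon]$ and a third in $[-7\delta,7\delta]$ is $O(\epsilon^{2+\beta}\delta)$. Let $\mathcal N$ be the union of these three exceptional events. The number of $2M$-tuples being counted has bounded moments. By H\"older's inequality, $\mathcal N$ contributes $o(\epsilon^{2+\beta})$ to the correlation measure.

Outside $\mathcal N$, a contribution arises only on the event $\mathcal G$ that initially $[-7\delta,7\delta]$ contains exactly two particles, both in $[-B\epsilon,B\epsilon]$. By (\ref{STAT}), their initial density on $\mathcal G$ is $a_{2,N}|x_1-x_2|^\beta$, up to $o(\epsilon^{2+\beta})$ in total variation. On $\mathcal G\setminus\mathcal N$ the configuration stays isolated until time $T$.

While the configuration is isolated, the pair solves the two particle equation on the line with an extra drift of size at most $H+1$. Switch this drift off when isolation first fails or when $\int H^2{\rm d}t$ reaches $\epsilon^{1/2}$. The resulting process agrees with the pair outside $\mathcal N$. The time integral of its squared extra drift is $O(\epsilon^{1/2})$. By Girsanov's theorem, its law given the initial configuration is within $O(\epsilon^{1/4})$ in total variation of the law of the two particle process. Since ${\rm P}(\mathcal G)=O(\epsilon^{2+\beta})$, Brownian scaling completes the proof.\hfill$\square$

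\medskip
By the moment bounds, the correlation measures converge vaguely along any sequence defining a bulk limit. Total variation on an open box is lower semicontinuous. So Lemma 3 holds, uniformly, for all bulk limits.

Suppose that Theorem 3 fails for $M$ times. Then there are bulk limits satisfying (\ref{PF}) for a sequence $s=\epsilon^2\to0$. Along a subsequence, their rescaled $2M$ level correlation functions converge to $\Phi_M$ almost everywhere. The constant factors can be absorbed in $K$. By continuity, the values of $\Phi_M$ on any grid of distinct points therefore satisfy every polynomial equation which holds for all arrays of Pfaffians (\ref{PF}). We show that this is false.

\subsection{The Case of Two Times}

Let $\kappa$ not be an integer. A four level Pfaffian is reducible, with a polynomial $R$ independent of $K$. So (\ref{Q}) holds for $\Phi_2$ with some $Q\ne0$. In (\ref{G0}), everything except $\mathcal H$ is a pair factor.

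Choose a grid with $x_1>x_2$ and $y_1>y_2$ on which the $m^4$ products $(x_1-x_2)(y_1-y_2)$ are distinct. Multiply $X$ by $L$ and let $L\to\infty$. Then $Q$ annihilates $m^4$ distinct dilations of the series (\ref{HANK}). The $k$-th coefficient of that series is asymptotic to $\pi^{-1}\sin(\pi\kappa)\,2^{-k}(k-1)!$. This contradicts Lemma 1.

\subsection{The Case of Three Times}

Let $\kappa\ne1$. Fix $x_2=z_2=0$. Let $x_1$ and $z_1$ each run through $m$ positive values with $m^2$ distinct sums, and let $y_2$ run through distinct negative values $c_1,\dots,c_m$. Form a matrix with columns $(x_1,z_1,y_2)$ and rows $y=y_1>0$.

Expand a six level Pfaffian along the two rows belonging to $y$. As a function of $y$, it is a linear combination of $K_{12}(y,y)$ and the products $K_{1i}(y,a)K_{2j}(y,b)$, where $a,b$ are among the $3m+2$ other points. So the matrix has rank at most $1+(6m+4)^2$. The same must hold for $\Phi_3$.

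Now multiply $X$ and $Z$ by $L$. Up to row and column factors, the entries of $\Phi_3$ are
\[
{\rm e}^{\kappa L(x_1+z_1)y}\Big(1+\frac{1-\kappa}{L}\Big(\frac1{x_1}+\frac1{z_1}\Big)\frac1{y-y_2}+O(L^{-2})\Big).
\]
For each $(x_1,z_1)$, subtract the column with $y_2=c_m$ from the others. Up to further row and column factors, this gives $m^2(m-1)$ columns
\[
{\rm e}^{\kappa L(x_1+z_1)y}\Big(\frac1{y-c_i}+O(L^{-1})\Big),\qquad i<m .
\]
Take equally many rows, ordered by $y$, and order the columns by $x_1+z_1$. By the rearrangement inequality, the determinant is dominated as $L\to\infty$ by the product of its $m^2$ diagonal blocks of size $m-1$. Their leading terms are nonzero Cauchy determinants. So the rank is at least $m^2(m-1)$, which exceeds $1+(6m+4)^2$ for large $m$. This proves Theorem 3.

\section{Conclusion}

For finite $N\ge2$ we have found all $\beta$ and all initial conditions for which the dynamical correlations on the circle are quaternion determinants at all times: $\beta$ must be $2$ and the initial distribution must be of Pfaffian type. For every other $\beta$, including $1$ and $4$, no finite collection of two or three level functions determines the density at two times algebraically. The obstruction is the factor $\kappa(1-\kappa)$, which is proportional to the coupling constant of the Calogero--Sutherland Hamiltonian. Representations by integrals or infinite sums are not excluded.

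In the bulk limit our result is restricted to equilibrium, $\beta\ge1$ and short time separations. It leaves open whether two times suffice when $\beta$ is an even integer larger than $2$.

\end{document}
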